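\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{The Stochastic Block Model as a Memoryless Channel:\\ Exact Recovery with Arbitrary Side Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
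Sharp thresholds for community detection with side information have been found one model at a time, usually for vertex data that are independent and have a known law. We show that in the logarithmic-degree regime the graph can be removed from the problem altogether. For any fixed number of communities and any positive connectivity matrix, the stochastic block model is asymptotically equivalent in the sense of Le Cam, up to an arbitrarily small relative change in the degree, to a memoryless channel that reports one Poisson vector per label. Each observation can be converted into the other in polynomial time, with vanishing error in total variation and without knowledge of the labels. This holds arbitrarily far below the exact recovery threshold. Consequently, for arbitrary side information and any bounded loss, the two models have the same information-theoretic threshold and the same computational threshold. We give two applications to data with an unknown law. We determine the exact recovery threshold of the high-dimensional contextual block model with any number of communities. We also exhibit a Data Block Model with a statistical--computational gap, and locate its computational threshold exactly, assuming that learning parity with noise is hard.
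\end{abstract}

\section{Introduction}
\subsection{Motivation and Context}
Community detection asks for the hidden groups behind an observed network. Its standard probabilistic formulation is the stochastic block model (SBM) of \citet{HLL83}, in which each vertex has a hidden label and the probability of an edge depends on the labels of its endpoints. When degrees are logarithmic in the number of vertices, recovering all labels undergoes a sharp phase transition. \citet{AS15} located it by a thought experiment. If a genie reveals every label but one, the remaining vertex is classified from its number of neighbors in each community, which is approximately a Poisson vector. The transition occurs when this test has error probability about $1/n$.

Networks usually come with data attached to their vertices. The Data Block Model (DBM) of \citet{Abbe16} and \citet{AAV17} describes this by passing each label through a known channel. \citet{ADJP26} expressed its exact recovery threshold through the Chernoff--TV divergence, which is again the error exponent of a test at one vertex. The question behind their work is broader: how much does a graph add to whatever else is known about the labels?

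A test at one vertex cannot answer this question in general. The law of the data may have to be learned from the sample, the labels may be dependent, and side information may concern many vertices at once. For example, the parity of all the labels determines any one label from the others, yet it is only one bit of information. One needs a description of the information that the graph carries about all the labels jointly.

We give such a description. The graph is equivalent to observing the genie's Poisson vectors \emph{at all vertices at once, independently}. From the graph one can manufacture these independent observations, and from them one can manufacture the graph. Each direction meets an obstacle. In the first, every edge must serve both of its endpoints, although the outputs at the endpoints must be independent. In the second, a weak signal leaves $n^{1-c}$ labels wrong, with $c$ small. Polynomially many edges then join two wrongly labeled vertices, and they must be generated with the correct probabilities by an algorithm that cannot tell where they are.

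\subsection{Further Related Work}
The exact recovery threshold for two symmetric communities is due to \citet{ABH16} and \citet{MNS16}, and the general case to \citet{AS15}. The test at one vertex also determines the optimal misclassification rate \citep{ZZ16,YP16}. The survey of \citet{Abbe18} discusses this passage from local to global behavior. In a regime of bounded signal-to-noise ratio, \citet{DAM17} expressed the mutual information per vertex through a scalar Gaussian channel. Each of these results concerns a particular performance measure.

Independent vertex data with a known law are treated by \citet{AAV17}, \citet{SN18}, \citet{DFF23}, \citet{GJ25} and \citet{ADJP26}. In the contextual block model \citep{DSMM18} the data are Gaussian with unknown centers. \citet{AFW22} found its exact recovery threshold in high dimension for two symmetric communities. \citet{Ndaoud22} solved the corresponding problem without a graph, and \citet{BTB22} analyzed an iterative algorithm for several communities.

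Comparing experiments by simulating one from the other is the subject of the theory of \citet{LeCam86}. Well-known instances identify nonparametric regression and density estimation with Gaussian white noise \citep{BL96,Nussbaum96}. Efficient simulations in total variation underlie average-case reductions between statistical problems \citep{BBH18}. We know of no earlier equivalence between a block model and a product experiment in the regime where the labels cannot be recovered exactly.

Our proofs use several existing ideas. Graph splitting is taken from \citet{ABH16} and \citet{AS15}. Lemma~\ref{lem:broken} is a second moment computation from the broken sample problem \citep{BH05}. Building a reduction from a signed kernel appears in \citet{LBP24}. Repairing a nearly $r$-wise independent law by a small perturbation appears in \citet{AGM03}.

\subsection{Our Contributions}
\begin{enumerate}
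\item We give a polynomial-time map from the SBM to the memoryless Poisson channel (Theorem~\ref{thm:ach}).
\item We give a polynomial-time map in the opposite direction (Theorem~\ref{thm:conv}). Both maps lose an arbitrarily small fraction of the degree, and they work uniformly over labelings with the prescribed community proportions.
\item We deduce that the two models have the same statistical and computational thresholds for every task and every form of side information (Corollary~\ref{cor:all}).
\item We determine the exact recovery threshold of the high-dimensional contextual block model for any number of communities, with unequal sizes and connectivities (Corollary~\ref{cor:gauss}).
\item We show that an unknown data law can create a statistical--computational gap in the DBM, and we find the sharp computational threshold in an example (Corollary~\ref{cor:lpn}). The hardness half of this corollary is the only conditional statement in the paper.
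\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:model} defines the models, and Section~\ref{sec:prelim} gathers the tools. Section~\ref{sec:main} states the equivalence, derives its consequences, and then constructs and analyzes the two maps. Section~\ref{sec:conclusion} discusses what remains open.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $L=\log n$. The law of independent Poisson variables with mean vector $\nu$ is $\Poi_\nu$, and $\TV$ is total variation distance. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute entry. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Constants may depend on the fixed model parameters. They never depend on $n$ or on the labeling, and $n$ is always large. Algorithms are randomized and are described with real arithmetic. Working with polynomially many bits changes the output laws of our two maps by $o(1)$.

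\section{Models and Definitions}\label{sec:model}
Fix $k\ge2$, a probability vector $P=(p_1,\dots,p_k)$ with positive entries, and a symmetric $k\times k$ matrix $Q$ with positive entries. We assume that the columns of $Q$ are distinct. Otherwise the graph depends only on the labels obtained by merging equal columns, and the theorems apply to those labels. Let
\[
\mu_s=(\diag(P)Q)_s,\qquad\text{that is,}\qquad \mu_{s,b}=p_bQ_{sb}.
\]
Let $\Gamma$ be the group of permutations $\sigma$ of $[k]$ with $p_{\sigma(a)}=p_a$ and $Q_{\sigma(a)\sigma(b)}=Q_{ab}$ for all $a,b$. Fix any sequence $\delta_n\to0$, and let
\[
\mathcal X_n=\Bigl\{x\in[k]^n:\ \bigl||\{v:x_v=a\}|/n-p_a\bigr|\le\delta_n\text{ for all }a\Bigr\}.
\]

\begin{definition}[Stochastic block model]
For $t>0$ and $x\in[k]^n$, let $\sG_t(x)$ be the law of the graph on $[n]$ in which each pair $\{v,w\}$ is an edge independently with probability $tQ_{x_vx_w}L/n$.
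\end{definition}

The usual normalization is $t=1$. Since $\sG_t(\sigma x)=\sG_t(x)$ for $\sigma\in\Gamma$, an equivalent experiment must also hide an element of $\Gamma$.

\begin{definition}[Memoryless Poisson channel]
Let
\[
\sY_t(x)=\bigotimes_{v=1}^n\Poi_{tL\mu_{x_v}},\qquad
\overline{\sY}_t(x)=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\sY_t(\sigma x).
\]
\end{definition}

\begin{definition}[General data block model]
For each $n$, let $(X,U,\Xi)$ have any joint law with $\PP(X\in\mathcal X_n)\to1$. Here $X$ is the labeling, $U$ is observed side information and $\Xi$ collects any further hidden variables. In the \emph{graph model} at level $t$ we observe $(G,U)$, where $G\sim\sG_t(X)$ conditionally on $(X,U,\Xi)$. In the \emph{memoryless model} we instead observe $(Y,U)$, where $Y\sim\overline{\sY}_t(X)$.
\end{definition}

The DBM is the case in which $U=(U_1,\dots,U_n)$ and the pairs $(X_v,U_v)$ are i.i.d. If they are i.i.d.\ only conditionally on $\Xi$, we obtain a DBM with an unknown data law.

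\begin{definition}[Tasks and thresholds]
A \emph{task} is a sequence of loss functions, with values in $[0,1]$, of an estimator's output and of $(X,U,\Xi)$. It is \emph{solvable} at level $t$ if some estimator has expected loss $o(1)$. Its \emph{statistical threshold} is the infimum of such $t$. Its \emph{computational threshold} is the same infimum for polynomial-time estimators. \emph{Exact recovery} has loss $0$ if the output equals $X$ up to a permutation of $[k]$, and loss $1$ otherwise.
\end{definition}

\section{Preliminaries}\label{sec:prelim}
For positive vectors $\nu,\nu'$ put
\[
H_\lambda(\nu,\nu')=\sum_b\bigl(\lambda\nu_b+(1-\lambda)\nu'_b-\nu_b^\lambda(\nu'_b)^{1-\lambda}\bigr),
\quad\text{so that}\quad
\sum_y\Poi_\nu(y)^\lambda\Poi_{\nu'}(y)^{1-\lambda}=e^{-H_\lambda(\nu,\nu')}.
\]
The maximum of $H_\lambda$ over $\lambda\in[0,1]$ is the Chernoff--Hellinger divergence of \citet{AS15}. The case $\lambda=1/2$ and the Hellinger bound on total variation give
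\begin{equation}\label{eq:hell}
\TV(\Poi_\nu,\Poi_{\nu'})^2\le\sum_b\Bigl(\sqrt{\nu_b}-\sqrt{\nu'_b}\Bigr)^2.
\end{equation}
In particular, if the means sum to $O(nL)$ and each changes by a relative amount $O(n^{-1/2-c})$ with $c>0$, then the law changes by $o(1)$.

We view a count $Y_{v,b}$ as a number of \emph{tokens} of color $b$ owned by $v$, and use two standard facts about independent Poisson counts. First, distributing the tokens independently among several groups gives independent Poisson families. Second, conditionally on the number of tokens in a given set of coordinates, these tokens listed in random order have i.i.d.\ coordinates, with probabilities proportional to the means. Conversely, a Poisson number of such i.i.d.\ draws gives independent Poisson counts.

\begin{theorem}[{\citealp[Theorem 5.2]{LR15}}]\label{thm:LR}
Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $d/n$, where $d\ge c_0\log n$ and $c_0>0$. Then $\|A-\E A\|\le C(c_0)\sqrt d$ with probability at least $1-1/n$.
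\end{theorem}

The next lemma is of a standard kind. We prove it because we need uniformity in $x$.

\begin{lemma}[Initial estimate]\label{lem:rough}
For every $t>0$ there are $c>0$ and a polynomial-time estimator $\hat x(G)$ such that, uniformly in $x\in\mathcal X_n$, if $G\sim\sG_t(x)$ then w.h.p.\ $\hat x$ differs from $\sigma x$ in at most $n^{1-c}$ places for some $\sigma\in\Gamma$.
\end{lemma}
\begin{proof}
Assign each edge to $G_1$ or $G_2$ by a fair coin. Let $A$ be the adjacency matrix of $G_1$, let $\hat A$ be its best approximation of rank at most $k$, and let $W_{vw}=tQ_{x_vx_w}L/(2n)$. Theorem~\ref{thm:LR} gives $\|A-W\|=O(\sqrt L)$ w.h.p., and so $\|\hat A-W\|_F^2\le8k\|A-W\|^2=O(L)$. Let $\rho^2=L^{3/2}/n$. All but $o(n)$ rows of $\hat A$ lie within $\rho$ of the corresponding row of $W$; call these rows good. Rows of $W$ from different communities have squared distance $\Theta(L^2/n)\gg\rho^2$.

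Repeat $k$ times: among the balls of radius $2\rho$ centered at rows of $\hat A$, take one containing the most unassigned rows, and make those rows a cluster. Such a ball meets the good rows of at most one community, and a ball centered at a good row contains all good rows of its community. By induction, each step collects all but $o(n)$ vertices of a new community and $o(n)$ other vertices. Assign the leftover vertices arbitrarily. Since $\|A-W\|=o(L)$, the normalized cluster sizes and edge densities approximate a permutation of $(P,Q)$. Name the clusters so as to fit $(P,Q)$ best. The result agrees with some $\sigma x$, $\sigma\in\Gamma$, in $n-o(n)$ places.

Condition on $G_1$, whose degrees are $O(L)$ w.h.p. The number of $G_2$-neighbors of $v$ in cluster $b$ is a sum of independent Bernoulli variables with mean $(tL/2)(\mu_{\sigma(x_v),b}+o(1))$. Label $v$ by the nearest of the vectors $(tL/2)\mu_s$. By the Chernoff bound this is wrong with probability at most $n^{-2c}$ for some $c>0$. Markov's inequality finishes the proof.
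\end{proof}

Let $\sD_t(x)$ be the law of the directed multigraph that has an independent Poisson number of arcs, of mean $tQ_{x_vx_w}L/(2n)$, on every ordered pair $(v,w)$, including $v=w$. Its \emph{collapse} is the graph obtained by forgetting loops, directions and multiplicities.

\begin{lemma}[Poissonization]\label{lem:poisson}
Uniformly in $x\in\mathcal X_n$, the collapse of $\sD_t(x)$ is within $o(1)$ of $\sG_t(x)$ in total variation, and a polynomial-time map takes $\sG_t(x)$ to within $o(1)$ of $\sD_t(x)$.
\end{lemma}
\begin{proof}
Collapsing gives edge probability $1-e^{-u}$ in place of $u=O(L/n)$. The $\chi^2$-divergence is $O(u^3)$ per pair, and these sum to $o(1)$.

For the second claim we may therefore assume that $G$ is the collapse of $D\sim\sD_t(x)$. Compute $\hat x$ by Lemma~\ref{lem:rough}, and sample from the conditional law of $D$ given $G$ as if the labels were $\hat x$. This law is a product over the edges of $G$ and over the loops, and it is the same for $x$ and $\sigma x$. A factor is wrong only if it involves a misclassified vertex. In that case it is wrong by $O(L/n)$: under any labels, an edge is a single uniformly directed arc, and a loop is absent, with probability $1-O(L/n)$. W.h.p.\ there are $O(n^{1-c}L)$ such factors, so the total error is $o(1)$.
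\end{proof}

The last tool will allow an edge to be used by both endpoints.

\begin{lemma}[Broken samples]\label{lem:broken}
Let $(V_j,W_j)_{j\le m}$ be i.i.d.\ with law $\pi$ on a finite product set, with positive marginals $\pi_1,\pi_2$. Suppose $\chi:=\chi^2(\pi\|\pi_1\otimes\pi_2)<1$. Then the joint law of the histograms of $(V_j)$ and $(W_j)$ has $\chi^2$-divergence at most $\chi/(1-\chi)$ from the product of its marginals, for every $m$.
\end{lemma}
\begin{proof}
Take a singular value decomposition $\pi/(\pi_1\otimes\pi_2)=\sum_{i\ge0}\rho_i\,\phi_i\otimes\psi_i$, with orthonormal families in $L^2(\pi_1)$ and $L^2(\pi_2)$, and with $\rho_0=1$, $\phi_0=\psi_0=1$. Then $\sum_{i\ge1}\rho_i^2=\chi$. The likelihood ratio of the full sample against $(\pi_1\otimes\pi_2)^{\otimes m}$ is
\[
\sum_{i_1,\dots,i_m}\ \prod_j\rho_{i_j}\ \prod_j\phi_{i_j}(V_j)\ \prod_j\psi_{i_j}(W_j).
\]
The likelihood ratio of the histograms is obtained by averaging over separate permutations of $(V_j)$ and $(W_j)$. Consider a multiset of indices with $N$ orderings. After averaging, its $N$ terms coincide, and the averaged $\phi$-product and $\psi$-product each have squared norm $1/N$. The multiset thus contributes a function of squared norm $\prod_j\rho_{i_j}^2$. Different multisets give orthogonal functions. The second moment is therefore at most $\prod_{i\ge1}(1-\rho_i^2)^{-1}\le(1-\chi)^{-1}$.
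\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{Equivalence with a memoryless channel}

\begin{theorem}[Achievability]\label{thm:ach}
Let $0<t'<t$. There is a polynomial-time map $\Phi$, depending only on $(P,Q,t,t')$, such that
\[
\sup_{x\in\mathcal X_n}\TV\bigl(\Phi\,\sG_t(x),\ \overline{\sY}_{t'}(x)\bigr)\to0.
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $0<t'<t$. There is a polynomial-time map $\Psi$, depending only on $(P,Q,t,t')$, such that
\[
\sup_{x\in\mathcal X_n}\TV\bigl(\Psi\,\sY_t(x),\ \sG_{t'}(x)\bigr)\to0.
\]
The same holds with $\overline{\sY}_t(x)$ in place of $\sY_t(x)$.
\end{theorem}

These theorems are proved in Subsections~\ref{sub:suff} and~\ref{sub:nec}. Neither requires a lower bound on $t$.

\begin{corollary}[Arbitrary side information]\label{cor:all}
Consider any general data block model and any task, and let $t'<t$. Every estimator at level $t'$ in one of the two models yields an estimator at level $t$ in the other, with the same expected loss up to $o(1)$ and with polynomial additional running time. In particular, the graph model and the memoryless model have the same statistical threshold and the same computational threshold.
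\end{corollary}
\begin{proof}
Apply $\Phi$ or $\Psi$ to the observation, keep $U$, and run the given estimator. Conditionally on any $(X,U,\Xi)$ with $X\in\mathcal X_n$, its input has the intended law up to a uniform $o(1)$.
\end{proof}

\begin{remark}[Relation to earlier thresholds]
For the DBM with a known law, the memoryless model consists, once $\sigma$ is fixed, of $n$ independent hypothesis tests. Their error exponent is the Chernoff--TV exponent of \citet{ADJP26}, or the Chernoff--Hellinger divergence when there are no data. This explains why those thresholds are quantities attached to one vertex. For general $U$ one cannot expect a closed formula. If $U$ is the syndrome of a binary labeling under a linear code, the memoryless problem is that of decoding this code, and the code is arbitrary.
\end{remark}

\subsection{Exact recovery thresholds when the data law is unknown}
We set $t=1$ in the graph model. In the first application, the $X_v$ are i.i.d.\ with law $P$, and
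\[
U_v=m_{X_v}+g_v\in\mathbb R^d,\qquad g_v\sim N(0,I_d)\ \text{independently}.
\]
The centers $m_1,\dots,m_k$ are not observed. They are the rows of an independent matrix $M$ with i.i.d.\ $N(0,\Sigma/d)$ columns. The dimension $d$ and the positive semidefinite matrix $\Sigma$ depend on $n$. We assume that $d/L\to\infty$ and that $\Sigma$ is invariant under $\Gamma$, which is no restriction when $\Gamma$ is trivial.

\begin{corollary}[High-dimensional Gaussian data]\label{cor:gauss}
Let $N=(d/n)\diag(P)^{-1}$ and suppose that $\Sigma(\Sigma+N)^{-1}\Sigma/L\to S$. Put $\Delta_{s,s'}=S_{ss}+S_{s's'}-2S_{ss'}$ and
\[
E(t)=\min_{s\ne s'}\ \max_{\lambda\in[0,1]}\Bigl\{tH_\lambda(\mu_s,\mu_{s'})+\tfrac12\lambda(1-\lambda)\Delta_{s,s'}\Bigr\}.
\]
If $E(1)>1$, exact recovery is solvable in time polynomial in $n$ and $d$. If $E(1)<1$, every estimator fails w.h.p.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:all} and continuity of $E$, it suffices to prove these statements in the memoryless model at level $t$, with $E(t)$ in place of $E(1)$. As $(\sigma X,U)$ has the same law as $(X,U)$, we may take $Y\sim\sY_t(X)$.

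Let $A=\Sigma(\Sigma+N)^{-1}$ and $\kappa=d/n$, and let $\zeta$ be the top eigenvalue of $\diag(P)^{1/2}\Sigma\diag(P)^{1/2}$. Diagonalizing this matrix gives $\|A\|=O(\zeta/(\zeta+\kappa))$ and $\zeta^2/(\zeta+\kappa)=O(L)$. Hence
\[
\|A\|\|\Sigma\|=O(L),\qquad \|A\|^2\|N\|=O(L),\qquad \zeta=O(L+\sqrt{\kappa L})=o(d).
\]

\emph{Achievability.} Split off a part of $Y$ of level $\tau>0$, where $E(t-\tau)>1$. Nearest-mean classification on this part gives labels $z$ with $o(n)$ errors w.h.p. Condition on $(X,z)$. Let $\bar U^{v}$ be the $k\times d$ matrix of averages of $(U_w)_{w\ne v}$ over the classes of $z$, and let $\hat M^v=A\bar U^v$, with rows $\hat m^v_s$. Then $\bar U^v$ equals $(I+o(1))M$ plus independent Gaussian noise whose columns have covariance $(1+o(1))N/d$. Since $A\Sigma=A(\Sigma+N)A^\top=LS+o(L)$, Bernstein's inequality over the $d$ independent columns gives
\begin{equation}\label{eq:gram}
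\hat M^v(\hat M^v)^\top=LS+o(L),\qquad \hat M^vM^\top=LS+o(L)
\end{equation}
with probability $1-O(n^{-2})$. Here the fluctuations are $O(L\sqrt{(L+\zeta)/d})=o(L)$.

Let $h_v(s)=\langle\hat m_s^v,U_v\rangle-\|\hat m_s^v\|^2/2$. The noise $g_v$ is independent of $(M,\hat M^v)$. So if $X_v=s$, then on the event \eqref{eq:gram} the difference $h_v(s')-h_v(s)$ is conditionally Gaussian, with mean $-L\Delta_{s,s'}/2+o(L)$ and variance $L\Delta_{s,s'}+o(L)$. Label $v$ by maximizing $h_v$ plus the log-likelihood of the unused part of $Y_v$. The Chernoff bound gives error probability at most $n^{-E(t-\tau)+o(1)}+O(n^{-2})=o(1/n)$.

\emph{Converse.} Let $(s,s')$ attain $E(t)<1$ and condition on $X$. Now let $\hat M^v$ be the posterior mean of $M$ given all labels and data other than those of $v$. It has the preceding form, with $z=X$ and with the actual class sizes used in $N$, so \eqref{eq:gram} still holds. Under label $a$, the predictive law of $U_v$ is $N(\hat m^v_a,(1+V_a)I_d)$, where the posterior variance satisfies $V_a=O(\min(\zeta,\kappa)/d)$. Thus $dV_a^2$ and $\zeta V_a$ are $O(L/n)$. W.h.p.\ $\|U_v-\hat m_a^v\|^2=d+O(\sqrt{dL}+\zeta)$ for all $v$ and $a$. Replacing $V_a$ by zero therefore changes the log-density at $U_v$ by $O(dV_a^2+V_a(\sqrt{dL}+\zeta))=o(1)$.

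Let $J$ consist of the first $\lfloor n/L\rfloor$ vertices, and let $\hat M^\circ$ be the posterior mean given the labels and data outside $J$. For $v\in J$, the column covariance of $\hat M^v-\hat M^\circ$ is the difference of the two column covariances, which is $o(L/d)$. Also $\hat M^v-\hat M^\circ$ is independent of $g_v$. So w.h.p.\ $(\hat M^v-\hat M^\circ)g_v=o(L)$ for all $v\in J$. It follows that, for $v\in J$ with $X_v=s$, relabeling $v$ as $s'$ changes the log-posterior by
\[
\log\frac{\Poi_{tL\mu_{s'}}(Y_v)}{\Poi_{tL\mu_s}(Y_v)}+\langle\hat m^\circ_{s'}-\hat m^\circ_s,g_v\rangle-\frac{L\Delta_{s,s'}}2+o(L).
\]
Without the $o(L)$ term, these variables are i.i.d.\ given $\hat M^\circ$. Their cumulant generating function divided by $L$ converges to a smooth, strictly convex function that vanishes at $0$ and $1$ and has minimum $-E(t)$. By the G\"artner--Ellis theorem, for small $\delta>0$ each exceeds $\delta L$ with probability at least $n^{-1+2\delta}$. Hence w.h.p.\ at least $n^\delta$ labelings are more probable than $X$, and $X$ has posterior probability at most $n^{-\delta}$. Any estimator therefore succeeds with probability at most $k!\,n^{-\delta}+o(1)$.
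\end{proof}

For $P=(1/2,1/2)$, $Q=\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ and opposite centers of norm about $R$, the condition becomes $(\sqrt a-\sqrt b)^2+\lim R^4/((R^2+d/n)L)>2$. This is the threshold of \citet{AFW22}.

The second application uses the efficiency of both maps. Keep this $P$ and $Q$, with $a\neq b$, and identify the labels with $\F_2$. Let $0<\beta<1$ and $m=\lfloor n^\beta\rfloor$. Take $\xi,U_1,\dots,U_n$ independent and uniform in $\F_2^m$, and set $X_v=\langle\xi,U_v\rangle$. Given $\xi\ne0$ this is a DBM whose data determine the labels, but $\xi$ is not observed. Define
\[
I_t(y)=\sup_{\lambda\ge0}\Bigl\{\lambda y-\frac t2\bigl(a^{1+\lambda}b^{-\lambda}+b^{1+\lambda}a^{-\lambda}-a-b\bigr)\Bigr\}.
\]
The \emph{low-noise LPN assumption} states the following for every fixed $\gamma\in(0,1)$. No polynomial-time algorithm finds a uniform secret in $\F_2^m$ w.h.p.\ from polynomially many uniformly random linear equations, each corrupted independently with probability $m^{-\gamma}$. See \citet{Alekhnovich03} for noise of order $m^{-1/2}$, and \citet{BLSV18} for noise as low as order $(\log m)^2/m$.

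\begin{corollary}[A sharp computational threshold]\label{cor:lpn}
In this model exact recovery is solvable for all $a\ne b$. It is solvable in polynomial time if $\beta+I_1(\beta)<1$. Under the low-noise LPN assumption, it is not solvable in polynomial time if $\beta+I_1(\beta)>1$.
\end{corollary}
\begin{proof}
By a union bound, w.h.p.\ any two distinct affine functions on $\F_2^m$ disagree on at least $n/4$ of the $U_v$. The affine function that best fits the estimate of Lemma~\ref{lem:rough} therefore gives exact recovery.

In the memoryless model at level $t$, let $r_v$ be the absolute log-likelihood ratio of $Y_v$. It is determined by the unordered pair of counts in $Y_v$, whose law does not depend on the label. Given this pair, the likelier label is wrong with probability $1/(1+e^{r_v})$, where ties are broken at random. Cram\'er's theorem gives $\PP(r_v\ge yL)=n^{-I_t(y)+o(1)}$ for $y>0$. The function $I_t(y)$ is continuous in $t,y>0$.

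Suppose $I_1(\beta)<1-\beta$, and choose $t<1$ and $y>\beta$ with $I_t(y)<1-\beta$. Apply Theorem~\ref{thm:ach} to obtain $Y$ at level $t$. W.h.p.\ at least $2m$ vertices have $r_v\ge yL$. The first $2m$ of them are all labeled correctly, up to the global flip, except with probability $2mn^{-y}=o(1)$. Their selection is independent of $U$. So w.h.p.\ their linear equations determine $\xi$ and the flip, and Gaussian elimination finds both.

Suppose $I_1(\beta)>1-\beta$. Choose $t>1$ and $0<y<\beta$ with $I_t(y)>1-\beta$, and choose $\gamma\in(y/\beta,1)$. Take $n$ LPN equations in dimension $m'=\lfloor m/2\rfloor$ with noise $(m')^{-\gamma}$. Sample the unordered pairs of counts at level $t$, and let $J=\{v:r_v\ge yL\}$. W.h.p.\ $|J|=o(m)$. Choose a uniformly random basis $e_1,\dots,e_m$ of $\F_2^m$. Define $\xi$ implicitly by taking $\langle\xi,e_i\rangle$, $i\le m-m'$, to be fresh known random bits, and the other $m'$ values to be the secret.

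Give the vertices of $J$ the data $e_1,\dots,e_{|J|}$. These vectors are within $2^{|J|-m}$ of independent uniform vectors in total variation. The labels in $J$ are known, so $Y_v$ can be sampled there. For $v\notin J$, let the coordinates of $U_v$ in this basis be $m-m'$ fresh bits followed by the coefficients of the $v$-th equation. That equation gives $X_v$ with error probability $(m')^{-\gamma}\le1/(1+e^{r_v})$. Add independent noise to reach $1/(1+e^{r_v})$, and order the two counts accordingly.

We have produced $U$ and $Y\sim\sY_t(X)$ with the correct joint law up to $o(1)$. Theorem~\ref{thm:conv} converts $Y$ into a graph at level $1$. An exact recovery algorithm then returns $X$ up to a flip, and Gaussian elimination reveals the secret.
\end{proof}

The hard region is nonempty, because $I_1(\beta)\to\infty$ as $a\to b$.

\subsection{Algorithms That Act on Noisy Labels}
Both maps must perform random operations whose laws depend on the unknown labels. Substituting estimated labels would cause polynomially many errors. We show here that two kinds of operation can nevertheless be performed with the correct law.

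A \emph{rate table} is a $k\times k$ matrix $\nu$ with rows $\nu_s$; in particular, $\mu$ is a rate table. For $\tau>0$, the \emph{noisy label} of a count vector $y$ at level $\tau$ is the index $z$ minimizing $\|y-\tau L\mu_z\|$, with a fixed rule for ties. Let $K^\nu(s,z)$ be the probability of noisy label $z$ when $y\sim\Poi_{\tau L\nu_s}$.

\begin{lemma}[Noisy labels]\label{lem:noisy}
There is $\delta_0>0$, and for every $\tau>0$ there is $c\in(0,1)$, such that all tables $\nu,\nu'$ within $\delta_0$ of $\mu$ satisfy
\[
\|K^\nu-I\|_\infty\le n^{-c},\qquad \|(K^\nu)^{-1}-I\|_\infty\le n^{-c},\qquad \|K^\nu-K^{\nu'}\|_\infty\le n^{-c}\|\nu-\nu'\|_\infty.
\]
The rows of $(K^\nu)^{-1}$ sum to one.
\end{lemma}
\begin{proof}
Choose $\delta_0$ so that the entries of $\nu$ are bounded away from zero and $\|\nu_s-\mu_s\|\le\frac14\min_{a\ne b}\|\mu_a-\mu_b\|$. The first bound follows from the Chernoff bound and the second from the Neumann series. For $z\ne s$, the Cauchy--Schwarz inequality gives
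\[
\Bigl|\frac{\partial K^\nu(s,z)}{\partial\nu_{s,b}}\Bigr|
=\Bigl|\E\Bigl[\mathbf 1\{\text{noisy label}=z\}\Bigl(\frac{y_b}{\nu_{s,b}}-\tau L\Bigr)\Bigr]\Bigr|
\le\sqrt{K^\nu(s,z)\,\tau L/\nu_{s,b}}.
\]
The rows of $K^\nu$ sum to one. This handles the diagonal entries and also gives the last claim. Decreasing $c$ absorbs constants and powers of $L$.
\end{proof}

The first operation depends only weakly on the label. We can then invert the noise and still be left with a probability kernel.

\begin{lemma}[Changing the rates]\label{lem:rates}
For $0<t'<t$ there is $\delta>0$ with the following property. Given tables $\nu,\nu'$ within $\delta$ of $\mu$, one polynomial-time map takes $\Poi_{tL\nu_s}$ to within $n^{-2}$ of $\Poi_{t'L\nu'_s}$ for every $s\in[k]$.
\end{lemma}
\begin{proof}
Let $t_1=(t+t')/2$. Split the input into a vector $y$ of level $t_1$ and an independent vector of level $t-t_1$. Let $Z$ be the noisy label of the latter, with matrix $K=K^\nu$ and exponent $c$. Choose $C$ so that $y$ has more than $CL$ tokens with probability at most $n^{-2}$. On that event, output zero. Neither $c$ nor $C$ depends on $\delta\le\delta_0$.

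Let $T_s$ be the kernel that keeps each token of color $b$ independently with probability $t'\nu'_{s,b}/(t_1\nu_{s,b})$. It takes $\Poi_{t_1L\nu_s}$ to the target law. These probabilities equal $t'/t_1+O(\delta)$, and $t'/t_1\in(0,1)$. So for small $\delta$, all $s,z$, and all $y$ with at most $CL$ tokens,
\[
T_s(y,\cdot)\le(1+O(\delta))^{CL}\,T_z(y,\cdot)\le n^{c/2}\,T_z(y,\cdot).
\]
Define $\tilde T_z=\sum_sK^{-1}(z,s)T_s$. It has total mass one and is at least $(1-kn^{-c/2})T_z\ge0$, so it is a probability kernel. It has $O(L^k)$ possible outputs and is easy to sample. Apply $\tilde T_Z$ to $y$. When the true label is $s$, the effective kernel is $\sum_zK(s,z)\tilde T_z=T_s$.
\end{proof}

The second operation is to keep each arc with a probability that depends on the labels of both endpoints. This dependence is too strong for the preceding argument. The way out is that, if the probability varies only when both endpoints are mislabeled, then only boundedly many arcs at each vertex matter. We do not know which arcs these are, but $r$-wise independence handles every choice at once.

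\begin{lemma}[Thinning without the labels]\label{lem:thin}
Fix $C>0$, an integer $r\geq 1$, and a finite set $\mathcal F$ of functions $[k]^2\to(0,1)$. Suppose we are given:
\begin{itemize}
\item a labeling $\hat x$ and a loopless directed multigraph on $[n]$ with degrees at most $CL$;
\item for each arc $e=(v,w)$, a function $f_e\in\mathcal F$ that is constant on $\{(s,s'):s=\hat x_v\text{ or }s'=\hat x_w\}$;
\item independent $Z_v\sim K(x_v,\cdot)$, where $x$ is unknown and $K$ is a known matrix as in Lemma~\ref{lem:noisy}.
\end{itemize}
Let $\mathcal A$ contain each vertex independently with probability $n^{-c/2}$, and let $\mathcal B=\mathcal A\cup\{v:\hat x_v\ne x_v\}$. In polynomial time one can generate bits, indexed by the arcs, whose total variation distance from independent Bernoulli variables with means $f_e(x_v,x_w)$ is at most
\[
\PP(\text{some vertex is joined to $\mathcal B$ by more than $r$ arcs}).
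\]
\end{lemma}
\begin{proof}
Let $R(s,\omega)=(1-\kappa)\mathbf 1\{s=\omega\}+\kappa/k$ for $s,\omega\in[k]$, and let $g_e=R^{-1}f_e(R^{-1})^\top$. Fix $\kappa>0$ so small that every $g_e$ has entries in $[0,1]$. Each vertex will put a \emph{mark} in $[k]$ on each of its arcs. Given the marks, the bits are independent, and an arc $e$ with tail mark $\omega$ and head mark $\omega'$ receives a bit of mean $g_e(\omega,\omega')$.

\emph{Choosing the marks.} For a vertex of degree $m$ and for $z,s\in[k]$, define a signed measure on $[k]^m$ by
\[
\Pi_{z,s}(\omega)=\prod_{i=1}^mR(z,\omega_i)\sum_{T\subseteq[m],\ |T|\le r}\ \prod_{i\in T}\Bigl(\frac{R(s,\omega_i)}{R(z,\omega_i)}-1\Bigr).
\]
Consider its marginal on a set $J$ of at most $r$ coordinates. Terms with $T\not\subseteq J$ vanish, and the others sum to $\prod_{i\in J}R(s,\omega_i)$. Put $\Pi_z=\sum_sK^{-1}(z,s)\Pi_{z,s}$, which has total mass one. Since $\Pi_{z,z}=R(z,\cdot)^{\otimes m}$ and $\|K^{-1}-I\|_\infty\le n^{-c}$,
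\begin{equation}\label{eq:marks}
\Pi_z(\omega)=\bigl(1+O(n^{-c}L^r)\bigr)\prod_{i=1}^mR(z,\omega_i)\qquad\text{for all }\omega.
\end{equation}
So $\Pi_z$ is a probability measure, and it can be sampled by rejection. Vertex $v$ draws its marks from $\Pi_{Z_v}$.

\emph{The law of the marks.} After averaging over $Z$, the mark vectors of different vertices are independent, and that of $v$ has law $\Lambda_v=\sum_zK(x_v,z)\Pi_z$. Because $KK^{-1}=I$, any $r$ or fewer of its coordinates are i.i.d.\ with law $R(x_v,\cdot)$. The term $z=x_v$ and \eqref{eq:marks} show that
\[
\Lambda_v=(1-n^{-c/2})\,R(x_v,\cdot)^{\otimes m}+n^{-c/2}\Lambda'_v
\]
for a probability measure $\Lambda'_v$. By subtraction, any $r$ or fewer coordinates are also i.i.d.\ $R(x_v,\cdot)$ under $\Lambda'_v$. For the analysis we may thus sample $\mathcal A$ first, use $\Lambda'_v$ for $v\in\mathcal A$, and use i.i.d.\ marks at all other vertices.

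\emph{The law of the bits.} Condition on a set $\mathcal A$ for which no vertex is joined to $\mathcal B$ by more than $r$ arcs. For any set $F$ of arcs, the probability that all bits in $F$ equal one is $\E\prod_{e\in F}g_e$. Suppose $e=(v,w)\in F$ and $v\notin\mathcal B$. The mark of $v$ on $e$ is independent of all other marks and occurs in just one factor. Averaging over it gives, for every value $\omega'$ of the other mark,
\[
\sum_\omega R(x_v,\omega)g_e(\omega,\omega')=\sum_{s'}R^{-1}(\omega',s')f_e(\hat x_v,s')=f_e(x_v,x_w),
\]
because $x_v=\hat x_v$, the function $f_e(\hat x_v,\cdot)$ is constant, and the rows of $R^{-1}$ sum to one. The case $w\notin\mathcal B$ is symmetric. The remaining arcs have both ends in $\mathcal B$ and involve at most $r$ marks at each vertex. Those marks are independent with laws $R(x_v,\cdot)$, and $Rg_eR^\top=f_e$. Hence $\E\prod_{e\in F}g_e=\prod_{e=(v,w)\in F}f_e(x_v,x_w)$ for every $F$. Given such an $\mathcal A$, the bits therefore have exactly the required law.
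\end{proof}

\subsection{Proof of Sufficiency}\label{sub:suff}
\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Choose $t'<t_2<t_1<t$ and let $\tau=(t-t_1)/2$. By Lemma~\ref{lem:poisson} we may start from $\sD_t(x)$. Split its arcs into independent multigraphs $D_1,D_2,D_3$ of levels $\tau,\tau,t_1$. Below, $c>0$ is a small constant.

\medskip\noindent\textbf{Step 1: Initial estimate.}
Apply Lemma~\ref{lem:rough} to the collapse of $D_1$, and rename the resulting labels by an independent uniform element of $\Gamma$. Call the result $\hat x$. W.h.p.\ $\hat x$ differs from $\sigma x$ in $o(n)$ places for exactly one $\sigma\in\Gamma$, and on this event $\sigma$ is uniform. Condition on such an $\hat x$. The laws of $D_2$ and $D_3$ are the same for $x$ and $\sigma x$. We may therefore write $x$ for $\sigma x$, and it suffices to produce $\sY_{t'}(x)$ up to $o(1)$. Put
\[
B_b=\{w:\hat x_w=b\},\qquad \theta_{s,b}=\frac{|\{w\in B_b:x_w=s\}|}n,\qquad \nu(\theta)=Q\theta.
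\]
Then $\theta=\diag(P)+o(1)$, $\nu(\theta)=\mu+o(1)$, and $\sum_{w\in B_b}Q_{x_vx_w}=n\,\nu(\theta)_{x_v,b}$.

\medskip\noindent\textbf{Step 2: Estimating $\theta$ to precision better than $n^{-1/2}$.}
For each $v$, count the arcs of $D_2$ from $v$ to each of $B_1,\dots,B_k$. These vectors are independent, with laws $\Poi_{(\tau/2)L\nu(\theta)_{x_v}}$. Let $Z_v$ be their noisy labels at level $\tau/2$, and let $\tilde\theta_{z,b}=|\{v\in B_b:Z_v=z\}|/n$. Then
\[
\E\tilde\theta=h(\theta),\qquad\text{where}\quad h(\theta')=\bigl(K^{\nu(\theta')}\bigr)^\top\theta'.
\]
By Lemma~\ref{lem:noisy}, each entry of $\tilde\theta$ has variance at most $n^{-1-c}$. By the same lemma, $h(\theta')-\theta'$ is $\frac12$-Lipschitz on a fixed small ball around $\diag(P)$. Let $\hat\theta$ minimize $\|h(\theta')-\tilde\theta\|_\infty$ over the polynomially many points $\theta'$ of this ball with entries in $\frac1n\mathbb Z$. Since $\theta$ is one of these points, w.h.p.
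\begin{equation}\label{eq:theta}
\|\hat\theta-\theta\|_\infty\le2\|h(\hat\theta)-h(\theta)\|_\infty\le4\|\tilde\theta-h(\theta)\|_\infty\le n^{-1/2-c/4}.
\end{equation}
Condition on a value of $\hat\theta$ satisfying this bound.

\medskip\noindent\textbf{Step 3: Separating the two ends of each arc.}
Fix $(a,b)\in[k]^2$. W.h.p.\ the number of arcs of $D_3$ from $B_a$ to $B_b$ is $(\frac12+o(1))t_1nLp_ap_bQ_{ab}$. Given this number, the arcs are i.i.d.\ with law $\pi(v,w)\propto Q_{x_vx_w}$ on $B_a\times B_b$. The marginals are $\pi_1(v)\propto\nu(\theta)_{x_v,b}$ and $\pi_2(w)\propto\nu(\theta)_{x_w,a}$. The ratio $\pi/(\pi_1\otimes\pi_2)$ is bounded. It equals $1+o(1)$ when $x_v=a$ and $x_w=b$, and such pairs have mass $1-o(1)$. Thus $\chi^2(\pi\|\pi_1\otimes\pi_2)=o(1)$. By Lemma~\ref{lem:broken}, at a cost of $o(1)$ we may treat the histograms of tails and heads as independent, given the number of arcs, for all $k^2$ pairs $(a,b)$.

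Let \emph{pool} $(a,b)$ list, in random order, the tails of the arcs from $B_a$ to $B_b$ together with the heads of the arcs from $B_b$ to $B_a$. The pools are generated from the histograms alone. Given their lengths, they are now independent, and pool $(a,b)$ consists of i.i.d.\ elements of $B_a$ with probabilities $\nu(\theta)_{x_v,b}/F_{ab}(\theta)$, where
\[
F_{ab}(\theta)=n\sum_s\theta_{s,a}\,\nu(\theta)_{s,b}=(1+o(1))\,np_ap_bQ_{ab}.
\]
W.h.p.\ the length of this pool is $(1+o(1))t_1LF_{ab}(\theta)$.

Draw independent Poisson variables $N_{ab}$ with means $t_2LF_{ab}(\hat\theta)$. Since $t_2<t_1$, w.h.p.\ every pool has at least $N_{ab}$ elements. For $v\in B_a$, let $Y_{v,b}$ be the number of occurrences of $v$ among the first $N_{ab}$ elements of pool $(a,b)$. If the pools were continued to infinite i.i.d.\ sequences and the means were $t_2LF_{ab}(\theta)$, then $Y$ would have law $\bigotimes_v\Poi_{t_2L\nu(\theta)_{x_v}}$. By \eqref{eq:hell} and \eqref{eq:theta}, using $\hat\theta$ in the means of the $N_{ab}$ costs $o(1)$. By the same two bounds, this product law is within $o(1)$ of $\bigotimes_v\Poi_{t_2L\nu(\hat\theta)_{x_v}}$.

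\medskip\noindent\textbf{Step 4: Correcting the rates.}
The table $\nu(\hat\theta)=\mu+o(1)$ is known. Apply Lemma~\ref{lem:rates} independently at each vertex, from level $t_2$ and table $\nu(\hat\theta)$ to level $t'$ and table $\mu$. This adds an error of at most $1/n$, and the output is within $o(1)$ of $\sY_{t'}(x)$. All estimates are uniform in $x\in\mathcal X_n$.
\end{proof}

\subsection{Converse results}\label{sub:nec}
Matching tokens at random can produce only edge rates of product form within each pair of estimated communities. We first use this to obtain rates that are correct whenever at least one endpoint is correctly labeled. Lemma~\ref{lem:thin} then repairs the rest.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The claim for $\overline{\sY}_t(x)$ follows from the claim for $\sY_t(x)$, since $\mathcal X_n$ and $\sG_{t'}$ are invariant under $\Gamma$. Choose $t'<t_3<t_2<t_1<t$.

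\medskip\noindent\textbf{Step 1: Splitting.}
Split $\sY_t(x)$ into a main part of level $t_1$ and three parts of level $(t-t_1)/3$. The latter give independent noisy labelings $\hat x,Z,Z'$, each with the known matrix $K=K^\mu$ and exponent $c$. W.h.p.\ $\hat x$ has at most $n^{1-c/2}$ errors. Condition on such an $\hat x$, and put $B_a=\{v:\hat x_v=a\}$.

Fix a small $\eta>0$ and set $Q'_{ab}=Q_{ab}-\eta>0$. By Lemma~\ref{lem:rates}, at a cost of $1/n$ we can convert the main part into independent Poisson counts with means $t_2Lp_bQ'_{x_vb}$, for $v\in[n]$ and $b\in[k]$.

\medskip\noindent\textbf{Step 2: Matching tokens.}
Let pool $(a,b)$ list, in random order, the owners of the tokens of color $b$ in $B_a$. Given their lengths, the pools are independent, and pool $(a,b)$ is i.i.d.\ with probabilities $Q'_{x_vb}/F_{ab}$, where now
\[
F_{ab}=\sum_{v\in B_a}Q'_{x_vb}=(1+o(1))\,np_aQ'_{ab}.
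\]
W.h.p.\ the length of this pool is $(1+o(1))t_2nLp_ap_bQ'_{ab}$. The statistic
\[
\hat F_{ab}=\sum_{v\in B_a}\sum_sK^{-1}(Z_v,s)\,Q'_{sb}
\]
has mean $F_{ab}$ and variance $O(n^{1-c})$. So w.h.p.\ its relative error is at most $n^{-1/2-c/4}$. Condition on a value of $Z$ for which this holds for all $a,b$.

For each ordered pair $(a,b)$, draw an independent Poisson variable $N_{ab}$ with mean
\[
\frac{t_3L}{2n}\cdot\frac{\hat F_{ab}\hat F_{ba}}{Q'_{ab}}=\bigl(\tfrac12+o(1)\bigr)t_3nLp_ap_bQ'_{ab}.
\]
Form $N_{ab}$ arcs, each taking its tail from the next unused element of pool $(a,b)$ and its head from the next unused element of pool $(b,a)$. Pool $(a,b)$ must supply $N_{ab}+N_{ba}$ elements, which it can w.h.p.\ because $t_3<t_2$. By \eqref{eq:hell}, replacing $\hat F$ by $F$ costs $o(1)$. Up to $o(1)$, we therefore obtain independent Poisson numbers of arcs, with mean $t_3\tilde Q^{ab}_{x_vx_w}L/(2n)$ on $(v,w)\in B_a\times B_b$, where
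\[
\tilde Q^{ab}_{ss'}=\frac{Q'_{sb}\,Q'_{as'}}{Q'_{ab}}.
\]
Call these arcs of the first kind. Note that
\begin{equation}\label{eq:cross}
\tilde Q^{ab}_{ss'}=Q'_{ss'}\qquad\text{whenever }s=a\text{ or }s'=b.
\end{equation}

\medskip\noindent\textbf{Step 3: Repairing the rates.}
Let $C_0=2t'\|Q\|_\infty$. On every ordered pair, add an independent Poisson number of arcs of the second kind, with mean $C_0L/(2n)$. Delete all loops. To arcs from $B_a$ to $B_b$ of the first and second kinds, attach respectively the functions
\[
f^{ab}_1(s,s')=\frac{t'}{t_3}\min\Bigl\{1,\frac{Q'_{ss'}}{\tilde Q^{ab}_{ss'}}\Bigr\},\qquad
f^{ab}_2(s,s')=\frac{t'}{C_0}\Bigl(Q_{ss'}-\min\bigl\{\tilde Q^{ab}_{ss'},Q'_{ss'}\bigr\}\Bigr).
\]
Their values lie in $(0,t'/t_3]$ and $[t'\eta/C_0,1/2]$, and hence in $(0,1)$. By \eqref{eq:cross}, they equal the constants $t'/t_3$ and $t'\eta/C_0$ whenever $s=a$ or $s'=b$. Moreover,
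\begin{equation}\label{eq:sum}
t_3\tilde Q^{ab}_{ss'}\,f_1^{ab}(s,s')+C_0\,f_2^{ab}(s,s')=t'Q_{ss'}\qquad\text{for all }s,s'.
\end{equation}

The multigraph is independent of $Z'$, and w.h.p.\ its degrees are $O(L)$. Apply Lemma~\ref{lem:thin} with the noisy labels $Z'$ and with $r=\lceil4/c\rceil$, and keep the arcs whose bit is one. The set $\mathcal B$ of that lemma is independent of the multigraph, since $\hat x$ is fixed, and w.h.p.\ it has at most $3n^{1-c/2}$ elements. Given such a set, the number of arcs joining a fixed vertex to $\mathcal B$ is Poisson with mean $O(Ln^{-c/2})$. The error in Lemma~\ref{lem:thin}, averaged over the multigraph, is therefore at most
\[
o(1)+n\cdot O(Ln^{-c/2})^{r+1}=o(1).
\]
Thus, up to $o(1)$, the arcs are kept independently with the probabilities given by the true labels. By \eqref{eq:sum}, the surviving arcs have the law $\sD_{t'}(x)$ with its loops removed. Output their collapse. By Lemma~\ref{lem:poisson} it is within $o(1)$ of $\sG_{t'}(x)$, uniformly in $x\in\mathcal X_n$.
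\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that a logarithmic-degree stochastic block model and a memoryless Poisson channel can simulate each other in polynomial time, at the price of an arbitrarily small fraction of the degree. Threshold questions about community detection with side information, whether statistical or computational, thereby become questions about independent noisy observations of the labels. This gave the exact recovery threshold for high-dimensional Gaussian data with any number of communities, and a sharp conditional computational threshold for a DBM with an unknown data law.

Our proofs require a fixed number of communities and positive entries in $Q$. Because of the loss in degree, they do not resolve the critical window. It remains open whether the equivalence extends to matrices with zero entries, to degrees that diverge more slowly than $\log n$, and to dense graphs with weak contrast, where a Gaussian channel should replace the Poisson one.

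\end{document}
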